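\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Np}{\mathcal N_{\mathrm{partial}}}
\newcommand{\Nk}{\mathcal N_{\mathrm{keyless}}}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Supp}{Supp}
\allowdisplaybreaks

\begin{document}

\title{The Size of the Secret Key in Covert Distributed Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor helps a decision center to test between two i.i.d.\ hypotheses, where the alternative has full support. It transmits over a partially-connected discrete memoryless channel (DMC) and must remain covert under both hypotheses. Under the usual channel assumptions of covert communication, Salihou Adamou and Wigger found the Stein-exponent of this problem, using a secret key of $\omega(\log n)$ bits for $n$ observations. Under the same assumptions, we find the Stein-exponent for every sequence of key sizes. Any key whose length tends to infinity, however slowly, attains their exponent. A bounded key gives the same exponent as no key. That exponent takes one of two explicit values, selected by a multi-letter condition on the channel alone. We reduce the condition to a single-letter one for a class of channels that includes all binary-input DMCs. When a key is needed, we also quantify its length. Keeping the warden's divergence below $\delta_n$, where $1/n\ll\delta_n\ll1$, costs $\log(1/\delta_n)$ nats of key, up to an arbitrarily slowly growing term. On binary-input DMCs, a Type-I error probability $e^{-t_n}$, where $1\ll t_n\ll\sqrt n$, costs $\kappa t_n$ nats to first order, for an explicit constant $\kappa\geq1$.
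\end{abstract}

\section{Introduction}

A sensor observes a sequence $U^n$ and a decision center observes a sequence $V^n$. The pairs $(U_i,V_i)$ are i.i.d., with law $P_{UV}$ under hypothesis $\Hyp=0$ and law $Q_{UV}$ under hypothesis $\Hyp=1$. After hearing from the sensor, the decision center guesses $\Hyp$. The \emph{Stein-exponent} is the best exponential rate at which it can drive down the probability of missing $\Hyp=1$ (the Type-II error) while keeping the probability of a false alarm (the Type-I error) asymptotically below a level $\epsilon$ \cite{AC86}. If $Q_{UV}$ has full support and the sensor sends $o(n)$ noiseless bits, this exponent is a quantity $E_1$ that was identified by Han \cite{Han87} and by Shalaby and Papamarcou \cite{SP92}. Bounhar, Sarkiss and Wigger \cite{BSW26} showed that $E_1$ is still attained over a DMC with a sublinear cost constraint, provided that the DMC is \emph{partially-connected}, meaning that some input cannot produce some output.

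In the covert version of the problem, introduced in \cite{BSW24}, a warden listens to the channel and must not notice that the sensor is active. Salihou Adamou and Wigger \cite{AW26} solved this version when the two terminals may share a secret key of any length. Their schemes use the key in one case only: the DMC is partially-connected and covertness is required under both hypotheses. In that case they attain $E_1$ with a key of $\log\binom{n}{m_n}$ nats, where $m_n\to\infty$ slowly. Their introduction also asserts that $E_1$ is then out of reach without a key, but the paper contains no proof of this assertion.

In this paper we treat that case for an arbitrary number $K_n$ of key values, under the assumptions of \cite{AW26}. Below, $E_3$ is the exponent that limits fully-connected DMCs in \cite{BSW26,AW26} when the constraint is imposed under both hypotheses; see \eqref{eq:E}.

Our first result is that the Stein-exponent equals $E_1$ as soon as $K_n\to\infty$. If $K_n$ does not tend to infinity, the exponent equals $E_1$ on a class of channels $\Nk$ and equals $\min\{E_1,E_3\}$ on all other partially-connected channels. This holds for every $\epsilon\in[0,1)$. The assertion of \cite{AW26} on keyless schemes is therefore true exactly when $E_3<E_1$ and the channel lies outside $\Nk$.

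The class $\Nk$ is defined by a multi-letter condition. For general DMCs we give a sufficient and a necessary single-letter condition, and we show that they agree whenever the output supports of the non-zero inputs are pairwise equal or disjoint. In particular, a binary-input DMC belongs to $\Nk$ if and only if
\begin{equation}\label{eq:binary}
D(\Gamma_{Z|X=1}\|\Gamma_{Z|X=0})<-\log\Gamma_{Y|X=0}\big(\Supp\Gamma_{Y|X=1}\big),
\end{equation}
where $Y$ is the output at the decision center and $Z$ the output at the warden.

Finally, when a key is needed, we determine its length as a function of the required covertness level and, for binary-input DMCs, as a function of the required Type-I error probability. Theorems~\ref{th:cov} and~\ref{th:typeI} give the precise ranges.

Apart from \cite{AW26}, the closest work is that of Zhang and Tan \cite{ZT21} on covert message transmission with zero undetected error over binary-input DMCs. Their capacity is proportional to the right-hand side of \eqref{eq:binary}, and their scheme needs no key when \eqref{eq:binary} holds. Our keyless scheme rests on the same mechanism, namely pulse-position modulation \cite{BG17} combined with channel resolvability \cite{Bloch16,HK13}. Our main contribution lies in the converses. They use the blowing-up argument of \cite{SP92,AW26} and two further inequalities. The first says that revealing a key with $K$ values multiplies the warden's divergence by at most a constant times $K$ (Lemma~\ref{lem:key}). Its proof is a truncated form of the second-moment overlap computation familiar from planted detection problems \cite{ABDL10}. The second compares the warden's channel with a Z-channel (Section~\ref{sec:single}), and is extended to $n$ letters by the method of K\"orner and Marton \cite{KM77}.

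\textbf{\textit{Notation:}} All alphabets are finite and logarithms are natural. We write $D(\cdot\|\cdot)$ and $\chi^2(\cdot\|\cdot)$ for the Kullback--Leibler and chi-squared divergences, $H_{\mathrm b}$ for the binary entropy, and $\Supp$ for the support of a probability mass function (pmf). The \emph{active positions} of an input sequence $x^n$ are the indices $i$ with $x_i\neq0$, and $w_{\mathrm H}(x^n)$ is their number. Two input sequences \emph{overlap} if they share an active position. The typical set $\cT_n(P)$ consists of the length-$n$ sequences whose type differs from $P$ by at most $n^{-1/8}$ in each entry.

\section{Problem Setup}\label{sec:setup}

We use the model of \cite{AW26} and make the key size a parameter. Throughout, $Q_{UV}(u,v)>0$ for all $(u,v)\in\mathcal U\times\mathcal V$. The key $S$ is uniform on $\{1,\dots,K_n\}$ and independent of $(U^n,V^n)$, so that $K_n=1$ means no key. The sensor feeds $X^n=f^{(n)}(U^n,S)$ to a DMC $\Gamma_{YZ|X}$, whose input alphabet $\cX$ contains a symbol $0$ that stands for silence. The warden sees $Z^n$. The decision center sees $Y^n$ and outputs $\hat\Hyp=g^{(n)}(V^n,Y^n,S)$. Both $f^{(n)}$ and $g^{(n)}$ are deterministic.

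Abbreviate $W_x\triangleq\Gamma_{Y|X=x}$ and $R_x\triangleq\Gamma_{Z|X=x}$. For a sequence $x^k$, let $W_{x^k}$ and $R_{x^k}$ be the corresponding product pmfs. For a pmf $\lambda$ on $\cX^k$, let $R_\lambda\triangleq\sum_{x^k}\lambda(x^k)R_{x^k}$. As in \cite{AW26,Bloch16,WWZ16}, we assume that
\begin{subequations}\label{eq:ass}
\begin{align}
&R_\psi\neq R_0\quad\text{for every pmf $\psi$ on }\cX\setminus\{0\},\label{eq:ass1}\\
&\Supp R_x\subseteq\Supp R_0\quad\text{and}\quad\Supp W_x\subseteq\Supp W_0\quad\text{for all }x\in\cX.
\end{align}
\end{subequations}
After deleting unused outputs, $W_0$ and $R_0$ have full support. Define
\begin{equation}
\cB_x\triangleq\Supp W_x,\qquad p_x\triangleq W_0(\cB_x).
\end{equation}
The class $\Np$ consists of the DMCs that satisfy \eqref{eq:ass} and have an input $\hat x$ with $p_{\hat x}<1$.

A \emph{scheme} is a sequence $\{(f^{(n)},g^{(n)})\}_{n\geq1}$. Its error probabilities are $\alpha_n\triangleq\Pr[\hat\Hyp=1|\Hyp=0]$ and $\beta_n\triangleq\Pr[\hat\Hyp=0|\Hyp=1]$, and its \emph{exponent} is $\varliminf_{n\to\infty}-\frac1n\log\beta_n$. Its covertness is measured by
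\begin{equation}
d_{n,H}\triangleq D\big(P_{Z^n|\Hyp=H}\,\big\|\,R_0^{\otimes n}\big),\qquad d_n\triangleq\max\{d_{n,0},d_{n,1}\}.
\end{equation}

\begin{definition}
A scheme is \emph{covert} if $d_n\to0$. For $\epsilon\in[0,1)$, the Stein-exponent $\theta^*(\epsilon,\{K_n\})$ is the supremum of the exponents of all covert schemes with key sizes $\{K_n\}$ and $\varlimsup_{n\to\infty}\alpha_n\leq\epsilon$.
\end{definition}

For $\cA\subseteq\cX^k$, let $\cB(\cA)\triangleq\bigcup_{x^k\in\cA}\cB_{x_1}\times\dots\times\cB_{x_k}$ be the set of outputs that some member of $\cA$ can produce. To each pmf $\lambda$ on $\cX^k$ we attach two numbers:
\begin{equation}
G(\lambda)\triangleq D\big(R_\lambda\|R_0^{\otimes k}\big),\qquad
F(\lambda)\triangleq-\log W_0^{\otimes k}\big(\cB(\Supp\lambda)\big).
\end{equation}
Thus $G(\lambda)$ measures how visible $\lambda$ is to the warden. The number $e^{-F(\lambda)}$ is the probability that, with the sensor silent, the decision center cannot rule out that an input was drawn from $\lambda$.

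\begin{definition}\label{def:keyless}
The class $\Nk$ consists of the DMCs in $\Np$ for which $G(\nu)<F(\nu)$ for some $k\geq1$ and some pmf $\nu$ on $\cX^k$.
\end{definition}

\section{Results}

The assumptions of Section~\ref{sec:setup} are in force in all statements. We keep the numbering of the exponents in \cite{AW26}:
\begin{equation}\label{eq:E}
E_1\triangleq\min_{\substack{\pi_{UV}\colon\\ \pi_U=P_U,\ \pi_V=P_V}}D(\pi_{UV}\|Q_{UV}),\qquad
E_3\triangleq\min_{\substack{\pi_{UV}\colon\\ \pi_U=Q_U,\ \pi_V=P_V}}D(\pi_{UV}\|Q_{UV}).
\end{equation}

\begin{theorem}[Stein-Exponent for All Key Sizes]\label{th:main}
Let $\Gamma_{YZ|X}\in\Np$ and $\epsilon\in[0,1)$, and let $\{K_n\}$ be any sequence of positive integers.
\begin{enumerate}
\item If $K_n\to\infty$ or $\Gamma_{YZ|X}\in\Nk$, then
\begin{equation}
\theta^*(\epsilon,\{K_n\})=E_1.
\end{equation}
\item In all other cases,
\begin{equation}
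\theta^*(\epsilon,\{K_n\})=\min\{E_1,E_3\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:ach} for achievability, and Sections~\ref{sec:E1} and~\ref{sec:E3} for the converses.
\end{IEEEproof}

\begin{remark}
For fully-connected DMCs, and for covertness under $\Hyp=0$ only, the exponents of \cite{AW26} do not depend on the key. Theorem~\ref{th:main} thus covers the only case of that model in which the key size can matter.
\end{remark}

We next evaluate the class $\Nk$. For $x\neq0$, define the convex program
\begin{equation}\label{eq:Gstar}
G_x^\star\triangleq\min\big\{G(\psi)\colon\psi\text{ is a pmf on }\{x'\neq0\colon\cB_{x'}=\cB_x\}\big\}.
\end{equation}

\begin{theorem}[Single-Letter Conditions]\label{th:single}
Let $\Gamma_{YZ|X}\in\Np$.
\begin{enumerate}
\item The channel belongs to $\Nk$ if
\begin{equation}\label{eq:single}
G_x^\star<\log(1/p_x)\quad\text{for some }x\neq0.
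\end{equation}
\item The channel does not belong to $\Nk$ if there are pmfs $\Lambda_x$ on $\cB_x$, for $x\in\cX$, such that
\begin{equation}\label{eq:Lambda}
D\Big(\sum_x\psi(x)\Lambda_x\,\Big\|\,W_0\Big)\leq G(\psi)\quad\text{for every pmf $\psi$ on }\cX.
\end{equation}
\item If the sets $\cB_x$, $x\neq0$, are pairwise equal or disjoint, then the channel belongs to $\Nk$ if and only if \eqref{eq:single} holds. For $\cX=\{0,1\}$, this is Condition~\eqref{eq:binary}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
A minimizer $\psi$ in \eqref{eq:Gstar} has $F(\psi)=\log(1/p_x)$, which gives Part~1 with $k=1$. Parts~2 and~3 are proved in Section~\ref{sec:single}.
\end{IEEEproof}

By Theorem~\ref{th:main}, a key improves the exponent exactly when $E_3<E_1$ and $\Gamma_{YZ|X}\notin\Nk$. The next two theorems say how long the key must then be.

\begin{theorem}[Key Size and Covertness Level]\label{th:cov}
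Let $\Gamma_{YZ|X}\in\Np$.
\begin{enumerate}
\item If $\delta_n\to0$ and $\delta_n\min\{K_n,n\}\to\infty$, then some scheme has exponent $E_1$, $\alpha_n\to0$, and $d_n\leq\delta_n$ for all large $n$.
\item If $\Gamma_{YZ|X}\notin\Nk$, then there is a constant $C$, depending only on the channel, such that every covert scheme with exponent larger than $E_3$ satisfies
\begin{equation}\label{eq:tradeoff}
\alpha_n\geq1-CK_nd_n-o(1).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:achkey} and~\ref{sec:E3}.
\end{IEEEproof}

So if a key is needed and $1/n\ll\delta_n\ll1$, then attaining $E_1$ with $d_n\leq\delta_n$ requires $\log(1/\delta_n)-O(1)$ nats of key, and $\log(1/\delta_n)+\omega(1)$ nats suffice.

\begin{theorem}[Key Size and Type-I Error]\label{th:typeI}
Let $\Gamma_{YZ|X}\in\Np$ be such that all non-zero inputs $x$ have the same support $\cB_x$, as is the case for binary inputs. Set
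\begin{equation}
\kappa\triangleq\frac{G_x^\star}{\log(1/p_x)},\qquad x\neq0,
\end{equation}
and let $t_n\to\infty$.
\begin{enumerate}
\item Suppose that $t_n=o(\sqrt n)$, and that either $\kappa<1$ or $\varliminf_{n\to\infty}(\log K_n)/t_n>\kappa$. Then some covert scheme has exponent $E_1$ and $\alpha_n\leq e^{-t_n}$ for all large $n$.
\item Suppose that a covert scheme has exponent larger than $E_3$ and $\alpha_n\leq e^{-t_n}$ for all large $n$. Then $t_n=o(\sqrt n)$, and either $\kappa<1$ or $\varliminf_{n\to\infty}(\log K_n)/t_n\geq\kappa$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:achkeyless} and~\ref{sec:convtypeI}.
\end{IEEEproof}

For these channels, and when $E_3<E_1$, the key length per nat of Type-I reliability is thus discontinuous in the channel. It is $0$ for $\kappa<1$ and $\kappa$ for $\kappa\geq1$.

\begin{example}
Let $P_V=Q_V$ and $P_U\neq Q_U$, so that $E_3=0<E_1$. Let $\cX=\mathcal Y=\{0,1\}$, with $W_0$ uniform and $W_1(1)=1$. Let the warden's channel be binary symmetric with crossover probability $q\in(0,1/2)$. Then $\kappa=(1-2q)\log_2\frac{1-q}{q}$, which equals $1$ at $q^*\approx0.223$. For $q>q^*$, the exponent $E_1$ is attained without a key. For $q\leq q^*$, the Stein-exponent is $0$ with any bounded key and $E_1$ whenever $K_n\to\infty$.
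\end{example}

\begin{example}\label{ex:multi}
For general DMCs, no fixed value of $k$ suffices in Definition~\ref{def:keyless}. Let $\cX=\{0,1,2\}$ and $\mathcal Y=\mathcal Z=\{1,2,3,4\}$. For $x\in\{1,2\}$, let $W_x=R_x$ be uniform on $\{x,3\}$. Let $R_0$ be uniform and $W_0=(\frac14-\tau,\frac14-\tau,\frac14+\tau,\frac14+\tau)$, where $0<\tau<\frac14$. If $\nu$ is uniform on the two words $(1,\dots,1)$ and $(2,\dots,2)$ of length $k$, then
\begin{equation}
e^{-F(\nu)}=2^{1-k}-4^{-k}(1+4\tau)^k,\qquad
e^{-G(\nu)}=2^{1-k-2^{-k}}\geq2^{1-k}-4^{-k}\cdot2\log2.
\end{equation}
Hence $G(\nu)<F(\nu)$ for large $k$, and the channel belongs to $\Nk$ for every such $\tau$.

Now fix $k$ and a nonempty set $\cA\subseteq\cX^k$. Every pmf $\nu$ on $\cA$ satisfies $G(\nu)\geq-\log R_0^{\otimes k}(\cB(\cA))$, with equality only if $R_\nu$ is uniform on $\cB(\cA)$. Each $R_{x^k}$ is uniform on a set that contains $(3,\dots,3)$. So equality forces $\cB(\cA)=\cB(\{x^k\})$ for some $x^k$, and then $W_0^{\otimes k}(\cB(\cA))=R_0^{\otimes k}(\cB(\cA))$ for all $\tau$. For all other sets $\cA$ the inequality is strict, uniformly in $\nu$ by compactness, and it persists with $W_0$ in place of $R_0$ when $\tau$ is small. As there are finitely many sets $\cA$, for small $\tau$ we have $G(\nu)\geq F(\nu)$ for all $\nu$ on $\cX^k$.
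\end{example}

\section{Proof of Achievability Results}\label{sec:ach}

We construct schemes with exponent at least the claimed value. By Section~\ref{sec:E1}, none of them exceeds $E_1$. Fix $\hat x$ with $p_{\hat x}<1$ and set
\begin{equation}
\rho_n\triangleq2(|\mathcal U|+|\mathcal V|)e^{-2n^{3/4}},\qquad G_{\max}\triangleq\max_xD(R_x\|R_0).
\end{equation}
By Hoeffding's inequality, under either hypothesis the probability that $U^n$ or $V^n$ is atypical for its own marginal is at most $\rho_n$. The method of types \cite{CK11} and the continuity of $D(\cdot\|Q_{UV})$ give
\begin{equation}\label{eq:types}
Q_{UV}^{\otimes n}\big(\cT_n(P_U)\times\cT_n(P_V)\big)\leq e^{-nE_1+o(n)},\qquad
Q_{UV}^{\otimes n}\big(\cT_n(Q_U)\times\cT_n(P_V)\big)\leq e^{-nE_3+o(n)}.
\end{equation}
We also use that $G$ is convex, and at most $nG_{\max}$ for pmfs on $\cX^n$.

\subsection{Achievability of $\min\{E_1,E_3\}$ Without a Key}

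We pair the encoder that \cite{AW26} uses for fully-connected DMCs with its decision rule for partially-connected ones.

\noindent\underline{Sensor:} Send $0^n$ if $U^n\in\cT_n(P_U)\cup\cT_n(Q_U)$, and $(\hat x,\dots,\hat x)$ otherwise.

\noindent\underline{Decision Center:} Declare $\hat\Hyp=0$ if and only if $V^n\in\cT_n(P_V)$ and $Y_i\notin\cB_{\hat x}$ for some $i$.

Here $d_n\leq n\rho_nG_{\max}$ and $\alpha_n\leq\rho_n+p_{\hat x}^n$. The decision $\hat\Hyp=0$ is possible only if $0^n$ was sent, so by \eqref{eq:types} the exponent is at least $\min\{E_1,E_3\}$.

If $P_U=Q_U$, then $E_1=E_3$, and this scheme proves all achievability claims in Theorems~\ref{th:main}, \ref{th:cov} and~\ref{th:typeI}. In the rest of this section we assume $P_U\neq Q_U$.

\subsection{A Generic Scheme for $E_1$}\label{sec:generic}

\subsubsection{Coding scheme}
For each key value $s$, let $\lambda_s$ be a pmf on $\cX^n$ whose non-zero masses are all at least $e^{-\sqrt n}$. Let $\bar\lambda$ be the average of these pmfs over $s$. The sensor will use $U^n$ as a source of randomness to simulate $\lambda_s$.

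For large $n$ the sets $\cT_n(P_U)$ and $\cT_n(Q_U)$ are disjoint, so the complement of $\cT_n(P_U)$ has $Q_U^{\otimes n}$-probability at least $1-\rho_n$. Each sequence has probability at most $q_{\max}^n$, where $q_{\max}\triangleq\max_uQ_U(u)<1$. For each $s$, divide this complement into cells indexed by $x^n\in\Supp\lambda_s$, as follows. Fill each cell for as long as its probability stays at most $(1-\rho_n)\lambda_s(x^n)$, and then assign the remaining sequences arbitrarily. For large $n$, cell $x^n$ has probability at least
\begin{equation}\label{eq:cells}
(1-\rho_n)\lambda_s(x^n)-q_{\max}^n\geq(1-2\rho_n)\lambda_s(x^n).
\end{equation}

\noindent\underline{Sensor:} Send $0^n$ if $U^n\in\cT_n(P_U)$. Otherwise send the index $x^n$ of the cell that contains $U^n$ in the partition for key $S$.

\noindent\underline{Decision Center:} Declare $\hat\Hyp=0$ if and only if $V^n\in\cT_n(P_V)$ and $Y^n\notin\cB(\Supp\lambda_S)$.

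\subsubsection{Analysis of the covertness constraint}
Under $\Hyp=0$ the input equals $0^n$ with probability at least $1-\rho_n$. Under $\Hyp=1$, by \eqref{eq:cells}, its law is a mixture that gives weight $1-2\rho_n$ to $\bar\lambda$. Convexity yields
\begin{equation}\label{eq:gend}
d_n\leq G(\bar\lambda)+2n\rho_nG_{\max}.
\end{equation}

\subsubsection{Analysis of error probabilities}
The union bound gives
\begin{equation}\label{eq:gena}
\alpha_n\leq\rho_n+\max_se^{-F(\lambda_s)}.
\end{equation}
If $U^n\notin\cT_n(P_U)$, then $Y^n\in\cB(\Supp\lambda_S)$ with probability one. By \eqref{eq:types}, the exponent is therefore at least $E_1$.

It remains to choose the pmfs $\lambda_s$. We use the following standard bound for pulse-position modulation. Take disjoint blocks of $k$ positions. Let $\lambda$ be the law of an input that selects block $j$ with probability $\phi_j$, fills it according to a pmf $\nu$ on $\cX^k$, and is zero elsewhere. Under $R_0^{\otimes n}$, the likelihood ratios of the blocks are independent and have mean one. Hence
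\begin{equation}\label{eq:ppm}
G(\lambda)\leq\chi^2\big(R_\lambda\|R_0^{\otimes n}\big)=\chi^2\big(R_\nu\|R_0^{\otimes k}\big)\sum_j\phi_j^2.
\end{equation}

\subsection{Achievability of $E_1$ With a Slowly Growing Key}\label{sec:achkey}

We prove Part~1 of Theorem~\ref{th:cov}. Let $N\triangleq\min\{K_n,n\}$ and $\zeta\triangleq1+\chi^2(R_{\hat x}\|R_0)$. Choose integers $m=m_n\to\infty$ with $m\zeta^m=o(N\delta_n)$, and take $J\triangleq\lfloor N/m\rfloor$ disjoint blocks of $m$ positions. Let $\lambda_s$ be the point mass on the word that equals $\hat x$ on block number $s\bmod J$ and $0$ elsewhere.

Each block is selected with probability at most $2/J$, so \eqref{eq:ppm} gives $G(\bar\lambda)\leq2\zeta^m/J=o(\delta_n)$. Moreover, $n\rho_n=o(\delta_n)$ and $e^{-F(\lambda_s)}=p_{\hat x}^m\to0$. The claim follows from \eqref{eq:gend} and \eqref{eq:gena}. The choice $\delta_n=N^{-1/2}$ proves achievability in Theorem~\ref{th:main} when $K_n\to\infty$.

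\subsection{Achievability of $E_1$ for $\Nk$ and in Theorem~\ref{th:typeI}}\label{sec:achkeyless}

Let $\nu$ be a pmf on $\cX^k$. An \emph{$r$-fold placement} of $\nu$ is the law of a sequence in $\cX^n$ that carries independent samples of $\nu$ in $r$ fixed disjoint blocks and is zero elsewhere. Any such placement $\nu'$ has $F(\nu')=rF(\nu)$. We need the following resolvability statement.

\begin{lemma}\label{lem:hide}
Fix $\nu$ and $\eta>0$. Let $r=r_n\to\infty$ with $r=o(\sqrt n)$, and let $M=M_n\geq e^{r(G(\nu)+\eta)}$. Then there are $r$-fold placements $\nu_1,\dots,\nu_M$ of $\nu$ such that $G\big(\frac1M\sum_j\nu_j\big)\to0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hide}.
\end{IEEEproof}

Fix any $t_n\to\infty$ with $t_n=o(\sqrt n)$. In both constructions below, the non-zero masses of $\lambda_s$ are at least $e^{-O(r)}\geq e^{-\sqrt n}$. So the generic scheme applies, and it is covert by Lemma~\ref{lem:hide} and \eqref{eq:gend}.

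\subsubsection{Without a key}
Let $\Gamma_{YZ|X}\in\Nk$, and pick $\nu$ with $\eta\triangleq(F(\nu)-G(\nu))/2>0$. Apply Lemma~\ref{lem:hide} with $r=\lceil(t_n+2)/\eta\rceil$ and $M=\lceil e^{r(G(\nu)+\eta)}\rceil$. Use $\lambda_s=\frac1M\sum_j\nu_j$ for every $s$. By the union bound,
\begin{equation}
e^{-F(\lambda_s)}\leq Me^{-rF(\nu)}\leq2e^{-r\eta}\leq2e^{-2}e^{-t_n}.
\end{equation}
Thus $\alpha_n\leq e^{-t_n}$ for large $n$. This completes the achievability proof for Theorem~\ref{th:main}. By Part~1 of Theorem~\ref{th:single}, it also covers the case $\kappa<1$ of Theorem~\ref{th:typeI}.

\subsubsection{With a key}
In the setting of Theorem~\ref{th:typeI}, suppose that $\varliminf(\log K_n)/t_n>\kappa$. Let $\nu$ be a minimizer in \eqref{eq:Gstar} and let $r=\lceil(t_n+1)/\log(1/p_x)\rceil$. For some $\eta>0$ and all large $n$, we have $K_n\geq e^{r(G(\nu)+\eta)}$. Apply Lemma~\ref{lem:hide} with $M=K_n$ and set $\lambda_s=\nu_s$. Then $\alpha_n\leq\rho_n+p_x^r\leq e^{-t_n}$ for large $n$.

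\section{Proof of Converse Results}

\subsection{Common Definitions and Lemmas}

The first lemma is a form of the square-root law \cite{Bloch16,WWZ16}. For a pmf $\lambda$ on $\cX^n$, let $b_i(\lambda)$ be the probability that position $i$ is active.

\begin{lemma}\label{lem:sparse}
There is a constant $C_0$, depending only on $\Gamma_{Z|X}$, such that $\sum_{i=1}^nb_i(\lambda)^2\leq C_0G(\lambda)$ for all $n$ and $\lambda$.
\end{lemma}
\begin{IEEEproof}
The $i$-th marginal of $R_\lambda$ is $(1-b_i)R_0+b_iR_{\psi_i}$ for some pmf $\psi_i$ on $\cX\setminus\{0\}$. A divergence from a product pmf is at least the sum of the marginal divergences. Pinsker's inequality therefore gives $G(\lambda)\geq\frac12\sum_ib_i^2\|R_{\psi_i}-R_0\|_1^2$. These norms are bounded away from zero by \eqref{eq:ass1} and compactness.
\end{IEEEproof}

Covertness constrains only the average of the input laws over the key. The usual bound $I(S;Z^n)\leq\log K$ allows the divergence given the key to be as large as $\log K$, which is too weak to show that a bounded key is useless. We replace it by a multiplicative bound.

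\begin{lemma}[A Short Key Hides Little]\label{lem:key}
Let $C_1\triangleq C_0+38$. For all $n$ and $K$, and all pmfs $\lambda_1,\dots,\lambda_K$ on $\cX^n$,
\begin{equation}
\frac1K\sum_{s=1}^KG(\lambda_s)\leq C_1K\,G\Big(\frac1K\sum_{s=1}^K\lambda_s\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

The next lemma is the blowing-up argument of \cite{SP92}, in a form close to \cite[Lemma~2]{AW26}.

\begin{lemma}\label{lem:rect}
For every pmf $\pi_{UV}$ and every $\eta>0$, there is a $\xi>0$ such that the following holds for all large $n$. If $\pi_U^{\otimes n}(\cC)\geq e^{-n\xi}$ and $\pi_V^{\otimes n}(\cD)\geq e^{-n\xi}$, then
\begin{equation}
Q_{UV}^{\otimes n}(\cC\times\cD)\geq e^{-n(D(\pi_{UV}\|Q_{UV})+\eta)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rect}.
\end{IEEEproof}

Now fix a covert scheme. Let $\lambda_{H,s}$ be the law of $X^n$ given $\Hyp=H$ and $S=s$. Let $\bar\lambda_H$ be its average over $s$, so that $d_{n,H}=G(\bar\lambda_H)$. Define
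\begin{align}
w_n&\triangleq\sqrt n\,(d_n+1/n)^{1/4},\\
\cL_n&\triangleq\{x^n\colon w_{\mathrm H}(x^n)\leq w_n\},\\
\cA_s&\triangleq\big\{x^n\in\cL_n\colon\lambda_{1,s}(x^n)\geq1/(n|\cL_n|)\big\}.
\end{align}
Then $w_n=o(\sqrt n)$ and $|\cL_n|=e^{o(n)}$. By Lemma~\ref{lem:sparse} and the Cauchy--Schwarz inequality, the expected input weight is at most $\sqrt{C_0nd_n}$ under either hypothesis. Also, $\lambda_{1,s}(\cL_n\setminus\cA_s)\leq1/n$. Markov's inequality thus gives
\begin{equation}\label{eq:likely}
\Pr[X^n\notin\cL_n|\Hyp=0]\to0,\qquad\Pr[X^n\notin\cA_S|\Hyp=1]\to0.
\end{equation}
Finally, let $\cC_{s,x^n}\triangleq\{u^n\colon f^{(n)}(u^n,s)=x^n\}$ and $\cD_{s,y^n}\triangleq\{v^n\colon g^{(n)}(v^n,y^n,s)=0\}$. With $\E_S$ denoting the average over the key,
\begin{equation}\label{eq:beta}
\beta_n=\E_S\sum_{x^n,y^n}W_{x^n}(y^n)\,Q_{UV}^{\otimes n}\big(\cC_{S,x^n}\times\cD_{S,y^n}\big).
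\end{equation}

The following lemma says that a scheme that beats $E_3$ must behave like the one in Section~\ref{sec:generic}. It must raise an alarm on almost every output that a word of $\cA_S$ could have produced.

\begin{lemma}\label{lem:alarm}
If a covert scheme has exponent larger than $E_3$, then for some $c>0$ and all large $n$,
\begin{equation}
\Pr\big[X^n\in\cL_n,\ Y^n\in\cB(\cA_S)\,\big|\,\Hyp=0\big]\leq\alpha_n+e^{-cn}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose $\eta>0$ with $\beta_n\leq e^{-n(E_3+2\eta)}$ for large $n$, and apply Lemma~\ref{lem:rect} to a minimizer in the definition of $E_3$. For large $n$, every $x^n\in\cA_s$ has $Q_U^{\otimes n}(\cC_{s,x^n})=\lambda_{1,s}(x^n)\geq e^{-n\xi}$. Hence, for every such $x^n$ and every $y^n$,
\begin{equation}\label{eq:PV}
P_V^{\otimes n}(\cD_{s,y^n})\leq e^{-n\xi}+e^{n(E_3+\eta)}Q_{UV}^{\otimes n}\big(\cC_{s,x^n}\times\cD_{s,y^n}\big).
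\end{equation}
Indeed, if the left-hand side exceeds $e^{-n\xi}$, then the last term is at least $1$.

Let $\gamma$ be the smallest positive entry of $\Gamma_{Y|X}$. Two words $x^n,\tilde x^n\in\cL_n$ differ in at most $2w_n$ positions. So $W_{\tilde x^n}(y^n)\leq\gamma^{-2w_n}W_{x^n}(y^n)$ whenever $W_{x^n}(y^n)>0$. Consequently, for $\tilde x^n\in\cL_n$ and $y^n\in\cB(\cA_s)$, we have $W_{\tilde x^n}(y^n)\leq\gamma^{-2w_n}\sum_{x^n\in\cA_s}W_{x^n}(y^n)$. Applying this bound to the word sent under $\Hyp=0$, and then using \eqref{eq:PV} and \eqref{eq:beta}, we obtain
\begin{align}
\Pr\big[X^n\in\cL_n,\ Y^n\in\cB(\cA_S),\ \hat\Hyp=0\,\big|\,\Hyp=0\big]
&\leq\gamma^{-2w_n}\,\E_S\sum_{x^n\in\cA_S}\sum_{y^n}W_{x^n}(y^n)P_V^{\otimes n}(\cD_{S,y^n})\\
&\leq\gamma^{-2w_n}\big(|\cL_n|e^{-n\xi}+e^{n(E_3+\eta)}\beta_n\big).
\end{align}
The last expression is exponentially small in $n$. The event $\hat\Hyp=1$ contributes at most $\alpha_n$.
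\end{IEEEproof}

\subsection{Upper Bound $E_1$}\label{sec:E1}

This bound is proved in \cite{AW26} for all key sizes, and we include the short argument. Fix $\eta>0$. Lemma~\ref{lem:rect}, applied to a minimizer for $E_1$, shows that $P_{UV}^{\otimes n}(\cC\times\cD)\leq e^{-n\xi}+e^{n(E_1+\eta)}Q_{UV}^{\otimes n}(\cC\times\cD)$ for all $\cC$ and $\cD$. Summing as in \eqref{eq:beta} over $x^n\in\cL_n$, and using \eqref{eq:likely}, we get
\begin{equation}
1-\epsilon-o(1)\leq\Pr\big[\hat\Hyp=0,\ X^n\in\cL_n\,\big|\,\Hyp=0\big]\leq|\cL_n|e^{-n\xi}+e^{n(E_1+\eta)}\beta_n.
\end{equation}
So the exponent is at most $E_1+\eta$, and $\eta$ was arbitrary.

\subsection{Proof of \eqref{eq:tradeoff} and Upper Bound $E_3$}\label{sec:E3}

Let $\Gamma_{YZ|X}\notin\Nk$, and consider a covert scheme with exponent larger than $E_3$. We bound the probability of the event $Y^n\in\cB(\cA_S)$ from below. The sensor need not be silent under $\Hyp=0$, so we first discard the words of $\cA_S$ that overlap its input.

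Given $S$, draw $\tilde X^n\sim\lambda_{0,S}$ and $X^n\sim\lambda_{1,S}$ independently. The probability that they overlap is at most
\begin{equation}\label{eq:overlap}
\frac1{K_n}\sum_s\sum_ib_i(\lambda_{0,s})\,b_i(\lambda_{1,s})\leq K_n\sum_ib_i(\bar\lambda_0)\,b_i(\bar\lambda_1)\leq C_0K_nd_n,
\end{equation}
where the last step uses the Cauchy--Schwarz inequality and Lemma~\ref{lem:sparse}. Let $\cA_{s,\tilde x^n}$ be the set of words in $\cA_s$ that do not overlap $\tilde x^n$. Call the pair $(s,\tilde x^n)$ \emph{regular} if $\lambda_{1,s}(\cA_{s,\tilde x^n})\geq1/2$. By \eqref{eq:likely}, \eqref{eq:overlap} and Markov's inequality,
\begin{equation}\label{eq:regular}
\Pr\big[(S,\tilde X^n)\text{ is regular}\big]\geq1-2C_0K_nd_n-o(1).
\end{equation}

Fix a regular pair, and let $\nu$ be $\lambda_{1,s}$ conditioned on $\cA_{s,\tilde x^n}$. Then $\lambda_{1,s}$ is the average of the two pmfs $\nu$ and $2\lambda_{1,s}-\nu$. Lemma~\ref{lem:key} with $K=2$ gives $G(\nu)\leq4C_1G(\lambda_{1,s})$.

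All words in $\Supp\nu$ are zero at the active positions of $\tilde x^n$. Since $\cB_0=\mathcal Y$, membership in $\cB(\Supp\nu)$ does not depend on the outputs at those positions. Therefore
\begin{equation}\label{eq:cover}
W_{\tilde x^n}\big(\cB(\cA_s)\big)\geq W_{\tilde x^n}\big(\cB(\Supp\nu)\big)=e^{-F(\nu)}\stackrel{(a)}{\geq}e^{-G(\nu)}\geq1-4C_1G(\lambda_{1,s}),
\end{equation}
where $(a)$ holds because $\Gamma_{YZ|X}\notin\Nk$.

Lemma~\ref{lem:key} with $K=K_n$ gives $\E_S\,G(\lambda_{1,S})\leq C_1K_nd_n$. Averaging \eqref{eq:cover} over the regular pairs and using \eqref{eq:regular}, we find
\begin{equation}
\Pr\big[Y^n\in\cB(\cA_S)\,\big|\,\Hyp=0\big]\geq1-(2C_0+4C_1^2)K_nd_n-o(1).
\end{equation}
By Lemma~\ref{lem:alarm} and \eqref{eq:likely}, the left-hand side is at most $\alpha_n+o(1)$. This proves \eqref{eq:tradeoff} with $C=2C_0+4C_1^2$.

If $K_n$ does not tend to infinity, it is bounded along a subsequence. Along this subsequence \eqref{eq:tradeoff} gives $\alpha_n\to1$, which is incompatible with $\epsilon<1$. Hence $\theta^*(\epsilon,\{K_n\})\leq E_3$, and the proof of Theorem~\ref{th:main} is complete.

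\subsection{Proof of Parts 2 and 3 of Theorem~\ref{th:single}}\label{sec:single}

\subsubsection{Part 2}
We exchange the two channels one position at a time, as in \cite{KM77}. Let $X^k\sim\nu$. Given $X^k$, draw all the variables $\tilde Y_i\sim\Lambda_{X_i}$ and $Z_i\sim R_{X_i}$ independently. Let $\Delta_i$ be the divergence of the law of $(\tilde Y_1,\dots,\tilde Y_i,Z_{i+1},\dots,Z_k)$ from $W_0^{\otimes i}\times R_0^{\otimes(k-i)}$.

Let $\psi_i$ be the (random) conditional law of $X_i$ given $(\tilde Y_1,\dots,\tilde Y_{i-1},Z_{i+1},\dots,Z_k)$. Given $X_i$, the pair $(\tilde Y_i,Z_i)$ is independent of these conditioning variables. The chain rule and \eqref{eq:Lambda} thus give
\begin{equation}
\Delta_i-\Delta_{i-1}=\E\Big[D\Big(\sum_x\psi_i(x)\Lambda_x\,\Big\|\,W_0\Big)-G(\psi_i)\Big]\leq0.
\end{equation}
Now $\Delta_0=G(\nu)$. Also $\Delta_k\geq F(\nu)$, because $\tilde Y^k\in\cB(\Supp\nu)$ with probability one. Hence $F(\nu)\leq G(\nu)$ for all $k$ and $\nu$.

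\subsubsection{Part 3}
Suppose that \eqref{eq:single} fails. We verify \eqref{eq:Lambda} for $\Lambda_x=W_0(\cdot\,|\,\cB_x)$.

Group the non-zero inputs according to their supports. Let $\cB^{(j)}$ be the support of group $j$, and let $p^{(j)}\triangleq W_0(\cB^{(j)})$. Take a pmf $\psi$ on $\cX$. Let $a_0\triangleq\psi(0)$, and let $a_j$ be the mass of group $j\geq1$, where groups of mass zero are omitted. Let $\psi_j$ be the conditional pmf on group $j$, and let $L_j\triangleq R_{\psi_j}/R_0$. By assumption, $G(\psi_j)\geq\log(1/p^{(j)})$.

The function $\Phi(t)\triangleq(a_0+t)\log(a_0+t)-a_0\log a_0$ is convex and $\Phi(0)=0$. It is therefore superadditive on $[0,\infty)$, and
\begin{equation}\label{eq:super}
G(\psi)=a_0\log a_0+\E_{R_0}\Phi\Big(\sum_{j\geq1}a_jL_j\Big)\geq a_0\log a_0+\sum_{j\geq1}\E_{R_0}\Phi(a_jL_j).
\end{equation}
Next consider
\begin{equation}
h_j(t)\triangleq e^{-t}\Phi(a_je^t)=a_j\int_0^1\big(1+\log(a_0+ua_je^t)\big)\,\mathrm du.
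\end{equation}
The integrand is convex and nondecreasing in $t$, and hence so is $h_j$. A change of measure and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\E_{R_0}\Phi(a_jL_j)=\E_{R_{\psi_j}}h_j(\log L_j)\geq h_j\big(G(\psi_j)\big)\geq h_j\Big(\log\frac1{p^{(j)}}\Big)=p^{(j)}\Phi\Big(\frac{a_j}{p^{(j)}}\Big).
\end{equation}
The sets $\cB^{(j)}$ are disjoint. So the density of $\sum_x\psi(x)\Lambda_x$ with respect to $W_0$ equals $a_0+a_j/p^{(j)}$ on $\cB^{(j)}$, and $a_0$ outside these sets. The left-hand side of \eqref{eq:Lambda} thus equals $a_0\log a_0+\sum_{j\geq1}p^{(j)}\Phi(a_j/p^{(j)})$. By \eqref{eq:super} and \eqref{eq:jensen}, this is at most $G(\psi)$. Part~2 now shows that $\Gamma_{YZ|X}\notin\Nk$.

\subsection{Proof of Part 2 of Theorem~\ref{th:typeI}}\label{sec:convtypeI}

Let $\cB^\star$ be the common support of the non-zero inputs, and let $p\triangleq W_0(\cB^\star)\in(0,1)$. Form a random subset of $\{1,\dots,n\}$ by including each index independently with probability $u$. For $\cA\subseteq\cX^n$, let $\Psi_\cA(u)$ be the probability that this subset contains all active positions of some word in $\cA$. This is an increasing event. Under any input $\tilde x^n$, the events $\{Y_i\in\cB^\star\}$ are independent and have probability $p$ or $1$. Hence
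\begin{equation}\label{eq:mono}
W_{\tilde x^n}\big(\cB(\cA)\big)\geq W_0^{\otimes n}\big(\cB(\cA)\big)=\Psi_\cA(p).
\end{equation}

\begin{lemma}\label{lem:kappa}
In the setting of Theorem~\ref{th:typeI}, if $\kappa\geq1$, then $G(\nu)\geq\kappa F(\nu)$ for every $n$ and every pmf $\nu$ on $\cX^n$.
\end{lemma}
\begin{IEEEproof}
Keep the warden's channel, and replace $\Gamma_{Y|X}$ by a binary-output channel. Let it output $1$ with probability one for every non-zero input, and with probability $p^\kappa=e^{-G_x^\star}$ for input $0$. By Part~3 of Theorem~\ref{th:single}, the new DMC is not in $\Nk$. With $\cA=\Supp\nu$, this means that $G(\nu)\geq-\log\Psi_\cA(p^\kappa)$.

It remains to use the inequality $\Psi(p^\kappa)\leq\Psi(p)^\kappa$, which holds for the probability $\Psi$ of any increasing event \cite[Theorem~2.38]{Grimmett99}. We recall its proof by induction on $n$. Let $u_0\leq u_1$ be the conditional probabilities of the event, at parameter $p$, given that the last index is absent or present. Then
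\begin{equation}
\Psi(p^\kappa)\leq p^\kappa u_1^\kappa+(1-p^\kappa)u_0^\kappa\leq\big(pu_1+(1-p)u_0\big)^\kappa=\Psi(p)^\kappa.
\end{equation}
The second inequality holds because $t\mapsto t^\kappa$ is convex and the pair $(pu_1+(1-p)u_0,\,pu_0)$ majorizes the pair $(pu_1,u_0)$.
\end{IEEEproof}

Consider a scheme as in Part~2 of the theorem. Lemma~\ref{lem:alarm} and \eqref{eq:mono} give
\begin{equation}\label{eq:avg}
\E_S\big[\lambda_{0,S}(\cL_n)\,\Psi_{\cA_S}(p)\big]\leq e^{-t_n}+e^{-cn}.
\end{equation}
Fix $\eta\in(0,1/4)$, and call a key $s$ \emph{good} if
\begin{equation}\label{eq:good}
\lambda_{1,s}(\cA_s)\geq1-\eta\qquad\text{and}\qquad\Psi_{\cA_s}(p)\leq\frac2\eta\big(e^{-t_n}+e^{-cn}\big).
\end{equation}
By \eqref{eq:likely}, all but a vanishing fraction of the keys satisfy the first condition and have $\lambda_{0,s}(\cL_n)\geq1/2$. By \eqref{eq:avg} and Markov's inequality, the fraction of good keys is then at least $1-2\eta$ for large $n$.

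For a good key, $\cA_s$ contains a word of weight at most $w_n$, so $\Psi_{\cA_s}(p)\geq p^{w_n}$. Since $e^{-cn}=o(p^{w_n})$, Condition~\eqref{eq:good} forces
\begin{equation}
t_n\leq w_n\log(1/p)+O(1)=o(\sqrt n).
\end{equation}

Now let $\kappa\geq1$. For a good key $s$, let $\nu_s$ be $\lambda_{1,s}$ conditioned on $\cA_s$. For large $n$ we have $e^{-cn}\leq e^{-t_n}$, so Lemma~\ref{lem:kappa} and \eqref{eq:good} give $G(\nu_s)\geq\kappa(t_n-\log(4/\eta))$. Let $T$ be the indicator of the event $X^n\in\cA_S$. Under $\Hyp=1$,
\begin{align}
d_{n,1}+\log(2K_n)&\geq d_{n,1}+I(S,T;Z^n)\\
&=\E\big[D\big(P_{Z^n|S,T}\,\|\,R_0^{\otimes n}\big)\big]\\
&\geq(1-2\eta)(1-\eta)\,\kappa\big(t_n-\log(4/\eta)\big),
\end{align}
where the last step keeps only the terms with a good key and $T=1$. Dividing by $t_n$, and letting $n\to\infty$ and then $\eta\to0$, completes the proof.

\section{Conclusion}

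For the model of \cite{AW26}, with a partially-connected DMC and covertness under both hypotheses, we determined the Stein-exponent for every sequence of key sizes. The key enters the exponent only through whether its size tends to infinity. When a key is needed, its length is set by the required covertness level and Type-I error probability, and a length of order $\log n$ is not necessary in itself.

Two questions remain open. Our description of $\Nk$ is single-letter when the non-zero inputs have equal or disjoint supports, but we have no single-letter description for all DMCs. Example~\ref{ex:multi} shows that one cannot be obtained by bounding $k$ in Definition~\ref{def:keyless}. We have also not extended Theorem~\ref{th:typeI} to DMCs whose non-zero inputs have different supports.

\appendices

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Divide the channel uses into $r$ frames, each made of $m\triangleq\lfloor n/(rk)\rfloor$ blocks of length $k$, and leave any remaining positions silent. A pattern $\sigma\in\{1,\dots,m\}^r$ selects one block in each frame and defines an $r$-fold placement $\nu_\sigma$. Let $\bar\nu$ be the average of $\nu_\sigma$ over all patterns. The frames are independent under $\bar\nu$, so \eqref{eq:ppm} gives
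\begin{equation}\label{eq:nubar}
G(\bar\nu)\leq\frac rm\,\chi^2\big(R_\nu\|R_0^{\otimes k}\big)\to0.
\end{equation}

Write $L_\sigma\triangleq R_{\nu_\sigma}/R_0^{\otimes n}$ and $\bar L\triangleq R_{\bar\nu}/R_0^{\otimes n}$. Draw $\sigma_1,\dots,\sigma_M$ independently and uniformly, and then draw $Z^n\sim R_{\nu_{\sigma_1}}$. As in \cite{HK13}, symmetry and Jensen's inequality over $\sigma_2,\dots,\sigma_M$ yield
\begin{align}
\E\,G\Big(\frac1M\sum_j\nu_{\sigma_j}\Big)&=\E\log\Big(\frac1M\sum_jL_{\sigma_j}(Z^n)\Big)
\leq\E\log\Big(\frac{L_{\sigma_1}(Z^n)}M+\bar L(Z^n)\Big)\\
&\leq\E\log\Big(1+\frac{L_{\sigma_1}(Z^n)}M\Big)+\E\max\{0,\log\bar L(Z^n)\}.\label{eq:twoterms}
\end{align}
The variable $\log L_{\sigma_1}(Z^n)$ is a sum of $r$ bounded i.i.d.\ terms with mean $G(\nu)$. By Hoeffding's inequality, it exceeds $r(G(\nu)+\eta/2)$ with probability at most $e^{-c'r}$, for some $c'>0$. The first term in \eqref{eq:twoterms} is thus at most $e^{-r\eta/2}+O(r)e^{-c'r}$, which vanishes.

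The unconditional law of $Z^n$ is $R_{\bar\nu}$. Since $\log t\leq t-1$, the negative part of $\log\bar L(Z^n)$ has expectation at most $\|R_{\bar\nu}-R_0^{\otimes n}\|_1$. So the second term in \eqref{eq:twoterms} is at most $G(\bar\nu)+\|R_{\bar\nu}-R_0^{\otimes n}\|_1$. It vanishes by \eqref{eq:nubar} and Pinsker's inequality. Some realization of the patterns does at least as well as the average.

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

In this appendix, $x$ and $x'$ denote words in $\cX^n$. We write $R\triangleq R_0^{\otimes n}$, and $\E_0$ is the expectation under $R$. Let $\lambda\triangleq\frac1K\sum_s\lambda_s$ and $d\triangleq G(\lambda)$. Define the likelihood ratios
\begin{equation}
\ell_x\triangleq R_x/R,\qquad L_s\triangleq R_{\lambda_s}/R,\qquad L\triangleq R_\lambda/R,
\end{equation}
and the event $\cE\triangleq\{L\leq2\}$.

\noindent\underline{Step 1: Truncation.}
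Let $\varphi(t)\triangleq t\log t-t+1\geq0$, so that $d=\E_0\varphi(L)$. On $[0,2]$ we have $\varphi''\geq1/2$, and thus $(t-1)^2\leq4\varphi(t)$. On $[2,\infty)$ we have $t(1+\log t)\leq9\varphi(t)$, because the difference $8t\log t-10t+9$ is positive at $t=2$ and increasing. Therefore
\begin{equation}\label{eq:tail}
R(\cE^c)\leq\E_0\big[L(1+\log L)\one_{\cE^c}\big]\leq9d
\end{equation}
and
\begin{equation}\label{eq:second}
\E_0[L^2\one_\cE]=1+\E_0\big[(L-1)^2\one_\cE\big]-\E_0\big[(2L-1)\one_{\cE^c}\big]\leq1+4d.
\end{equation}

\noindent\underline{Step 2: Two superposed inputs.}
Let $\Pi_x$ be the Markov kernel on $\mathcal Z^n$ that replaces $z_i$ by a fresh sample from $R_{x_i}$ at each active position $i$ of $x$, and leaves the other positions unchanged. Let $\Pi\triangleq\sum_x\lambda(x)\Pi_x$, so that $R\Pi=R_\lambda$.

The Hellinger distance $\mathrm h(P,P')\triangleq\|\sqrt P-\sqrt{P'}\|_2$ is a metric, does not increase under Markov kernels, and satisfies $\mathrm h(P,P')^2\leq D(P\|P')$. Hence
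\begin{equation}
\mathrm h(R\Pi^2,R)\leq\mathrm h(R\Pi^2,R\Pi)+\mathrm h(R\Pi,R)\leq2\sqrt d.
\end{equation}
The triangle inequality for the Euclidean norm on $\cE^c$, together with \eqref{eq:tail}, now gives
\begin{equation}\label{eq:twice}
(R\Pi^2)(\cE^c)\leq\big(\sqrt{R(\cE^c)}+2\sqrt d\big)^2\leq25d.
\end{equation}

\noindent\underline{Step 3: A nonnegative function of pairs.}
Define
\begin{equation}
\Theta(x,x')\triangleq\E_0[\ell_x\ell_{x'}\one_\cE]-1+(R\Pi_x\Pi_{x'})(\cE^c)+\one\{x\text{ and }x'\text{ overlap}\}.
\end{equation}
If $x$ and $x'$ overlap, then clearly $\Theta(x,x')\geq0$. If they do not, then $R\Pi_x\Pi_{x'}$ has density $\ell_x\ell_{x'}$ with respect to $R$, and $\Theta(x,x')=0$.

Two independent samples of $\lambda$ overlap with probability at most $\sum_ib_i(\lambda)^2\leq C_0d$, by Lemma~\ref{lem:sparse}. With \eqref{eq:second} and \eqref{eq:twice}, this gives $\E_{\lambda\times\lambda}\Theta\leq(C_0+29)d$. Since $\Theta\geq0$ and $\lambda\times\lambda\geq K^{-2}\sum_s\lambda_s\times\lambda_s$ pointwise,
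\begin{equation}\label{eq:diag}
\frac1K\sum_s\big(\E_0[L_s^2\one_\cE]-1\big)\leq\frac1K\sum_s\E_{\lambda_s\times\lambda_s}\Theta\leq K\,\E_{\lambda\times\lambda}\Theta\leq(C_0+29)Kd.
\end{equation}

\noindent\underline{Step 4: Return to divergences.}
We use $\log L_s\leq L_s-1$ on $\cE$, and $L_s\leq KL$ on $\cE^c$. Since $\E_0L_s=1$,
\begin{equation}
G(\lambda_s)=\E_0[L_s\log L_s]\leq\big(\E_0[L_s^2\one_\cE]-1\big)+\E_0\big[L_s\big(1+\log(KL)\big)\one_{\cE^c}\big].
\end{equation}
Averaging over $s$ and applying \eqref{eq:diag} and \eqref{eq:tail}, we conclude that
\begin{equation}
\frac1K\sum_sG(\lambda_s)\leq(C_0+29)Kd+9(1+\log K)d\leq(C_0+38)Kd.
\end{equation}

\section{Proof of Lemma~\ref{lem:rect}}\label{app:rect}

Let $\cC^{r}$ denote the set of sequences within Hamming distance $r$ of $\cC$. We use the blowing-up lemma in the following form \cite{Marton96}. For a product pmf $P$ on sequences of length $n$ and any $r\geq r_0\triangleq\sqrt{(n/2)\log(1/P(\cC))}$,
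\begin{equation}
P(\cC^{r})\geq1-e^{-2(r-r_0)^2/n}.
\end{equation}
Take $r=\lceil n\sqrt\xi\rceil$. For both $\cC$ and $\cD$ we have $r_0\leq n\sqrt{\xi/2}$. The union bound thus gives $\pi_{UV}^{\otimes n}(\cC^r\times\cD^r)\geq1-o(1)$, uniformly over the sets $\cC$ and $\cD$ allowed in the lemma. By data processing,
\begin{equation}\label{eq:dp}
nD(\pi_{UV}\|Q_{UV})\geq(1-o(1))\log\frac1{Q_{UV}^{\otimes n}(\cC^r\times\cD^r)}-\log2.
\end{equation}
Every element of $\cC^r\times\cD^r$, viewed as a sequence of pairs, is within Hamming distance $2r$ of an element of $\cC\times\cD$. Let $q_{\min}\triangleq\min_{u,v}Q_{UV}(u,v)>0$. For $2r\leq n/2$, counting the points of a Hamming ball gives
\begin{equation}\label{eq:ball}
Q_{UV}^{\otimes n}(\cC^r\times\cD^r)\leq e^{nH_{\mathrm b}(2r/n)}\Big(\frac{|\mathcal U||\mathcal V|}{q_{\min}}\Big)^{2r}Q_{UV}^{\otimes n}(\cC\times\cD).
\end{equation}
If $\xi$ is small enough, the prefactor in \eqref{eq:ball} is at most $e^{n\eta/2}$ for large $n$. The lemma follows from \eqref{eq:dp} and \eqref{eq:ball}.

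\end{document}
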